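# An Elementary Proof of the Volumetric Complexity Bound for Linear Programming with Weighted Centering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anstreicher studied linear programs with $n$ variables and $m$ equations whose objective also contains logarithms with weights $w\ge0$. For certain such problems he showed that the dual can be solved to accuracy $\epsilon$ in $O((mn)^{1/4}\ln(\|w\|/\epsilon))$ iterations of $O(m^2n)$ operations, starting from the minimizer of a hybrid volumetric-logarithmic barrier. We give a short, self-contained proof that uses neither self-concordance nor second or third derivatives of the barrier. It rests on a determinant inequality, weak duality and a telescoping sum, and it needs no assumption on the support of $w$. We obtain an explicit bound for every $\epsilon$, which takes the form above when the dual has no linear term and $\epsilon\le\|w\|/n$. An example shows that short-step algorithms cannot attain that form without some restriction on $\epsilon$.

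**Keywords:** Linear programming, Weighted analytic center, Volumetric barrier, Path following, Fisher equilibrium.

## 1 Introduction

This paper concerns the problem

$$
\text{(LPWC)}\qquad \min\ g(x):=c^Tx-\sum_{i=1}^n w_i\ln x_i\qquad \text{s.t.}\quad Ax=b,\quad x\ge0,
$$

in which $w\ge0$ and the $m\times n$ matrix $A$ has rank $m$. Its special cases include linear programming (LP), the weighted centering problem of Atkinson and Vaidya [4] and Freund [7], and the Fisher equilibrium problem as treated by Ye [15].

Anstreicher [3] developed a duality theory for LPWC and analyzed barrier algorithms for its dual. His main complexity result [3, Corollary 2] assumes that $b=0$ and that $w$ is supported on $O(m)$ columns of $A$ having rank $m$. Starting from the minimizer of a hybrid barrier, it gives an $\epsilon$-optimal dual solution in $O((mn)^{1/4}\ln(\|w\|/\epsilon))$ Newton-like iterations of $O(m^2n)$ operations each. That proof draws on three substantial results:

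- the self-concordance of the hybrid barrier, which requires estimates of its third derivative ([10, Section 5.5], simplified in [2]);
- the path-following theory for objectives compatible with a barrier [10, Section 3.2];
- the analysis in [2] of steps that use an approximate Hessian.

We use none of these. Jensen's inequality shows that the volumetric barrier is bounded below by a weighted logarithmic barrier that touches it at the current point, and bounded above by a similar separable function. The upper bound gives descent. The lower bound defines another instance of the dual problem, so weak duality limits how much descent is possible. A telescoping sum then counts the steps. The argument applies to arbitrary $w$ and $b$, and also produces a primal solution.

The bound printed in [3] omits a dimension-dependent term inside the logarithm, and must be read as a bound for small $\epsilon$. Ours holds for every $\epsilon$ and has the printed form when $b=0$ and $\epsilon\le\|w\|/n$. Under the hypotheses of [3], its order never exceeds what the argument there yields. Remark 2 shows that some restriction on $\epsilon$ is necessary for short-step algorithms.

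Several ingredients come from earlier work. The barriers, the approximate Hessian and estimates like Lemma 2 are due to Vaidya [13], Vaidya and Atkinson [14] and Anstreicher [2]. The lower bound in Lemma 1 is the Ball–Barthe inequality of convex geometry [5]. Extracting a primal solution from a Newton step, and counting steps by the decrease of a barrier, are standard techniques [8, 11]; see [1] for a volumetric potential reduction method. Our step count is close in spirit to the bounds of Dvurechensky and Nesterov [6] in terms of an initial objective gap. More elaborate barriers reduce the iteration count for LP to $\sqrt m$ times logarithmic factors [9, 12]. Our aim is a simpler proof, and we do not improve on those counts.

Section 2 treats duality, Section 3 proves the complexity bound, and Section 4 applies it to the Fisher problem.

**Notation** We write $e$ for the vector of ones, $x\circ s$ for the componentwise product, and $\operatorname{ldet}$ for $\ln\det$. The matrices $S$, $D$, $Z$ are diagonal, with diagonals $s$, $d$, $z$. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_d^2:=\sum_i d_iu_i^2$ for $d\ge0$. A logarithm whose coefficient is zero is omitted.

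## 2 The dual problem

Let $s(y):=c-A^Ty$. The dual introduced in [3] is

$$
\text{(DPWC)}\qquad \max\ h(y):=\sum_{i=1}^n(w_i-w_i\ln w_i)+b^Ty+\sum_{i=1}^n w_i\ln s_i(y)\qquad\text{s.t.}\quad s(y)\ge0 .
$$

A feasible point of either problem is *strictly feasible* if the logarithms in its objective are finite. For a strictly feasible pair, the equation $c^Tx-b^Ty=x^Ts(y)$ gives

$$
g(x)-h(y)=\psi_w(x\circ s(y)),\qquad \psi_w(v):=\sum_{i=1}^n\Big(v_i-w_i+w_i\ln\frac{w_i}{v_i}\Big). \tag{1}
$$

On $v_i\ge0$, the $i$th term is nonnegative, vanishes only at $v_i=w_i$, and has compact level sets. (It is $+\infty$ if $v_i=0<w_i$.)

The next result is [3, Theorem 1]. We follow the proof given there, except that (1) replaces its recession-cone argument for attainment. Section 3 uses only (1) and part 1.

**Theorem 1** *Let $x$ and $y$ be strictly feasible in LPWC and DPWC. Then*

1. *$h(y)\le g(x)$;*
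2. *$x$ and $y$ are both optimal if and only if $x\circ s(y)=w$;*
3. *there are optimal solutions $\bar x,\bar y$ with $g(\bar x)=h(\bar y)$ and $c^T\bar x-b^T\bar y=e^Tw$.*

*Proof:* Part 1 is immediate from (1). The image of the primal feasible region under the linear map $x'\mapsto x'\circ s(y)$ is a polyhedron, hence closed. So $\psi_w$ attains its minimum on this image, and by (1) LPWC has an optimal solution $\bar x$.

The point $\bar x$ also minimizes the linearization of $g$ at $\bar x$ over the feasible region. LP duality therefore gives $\bar y$ such that the numbers $s_i(\bar y)-w_i/\bar x_i$ are nonnegative and complementary to $\bar x$, where the quotient is read as zero if $w_i=0$. Thus $\bar y$ is strictly feasible and $\bar x\circ s(\bar y)=w$, which proves part 3. Since the optimal values agree, part 2 follows from (1). □

## 3 Complexity results

Call $y$ *interior* if $s(y)>0$. For such $y$, with $s=s(y)$, the volumetric barrier is $V(y):=\frac12\operatorname{ldet}AS^{-2}A^T$. The barrier used in [3] is

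$$
361\sqrt{\frac nm}\left(V(y)-\frac{m-1}{n-1}\sum_{i=1}^n\ln s_i(y)\right)-\sum_{i=1}^r\ln s_i(y), \tag{2}
$$

where $r=O(m)$. We treat any barrier

$$
G(y):=\kappa V(y)-\sum_{i=1}^n\pi_i\ln s_i(y) \tag{3}
$$

whose coefficients satisfy

$$
\kappa\ge\sqrt{n/m}\ \text{ and }\ \pi\ge\kappa\,\frac{m-1}{n}\,e,\qquad\text{or}\qquad \kappa=0\ \text{ and }\ \pi=e. \tag{4}
$$

Put $\vartheta:=\kappa m+e^T\pi\ge1$, and $G_t:=G-th$ for $t\ge0$. The barrier (2) satisfies (4) and has $\vartheta\le722\sqrt{mn}+r$. The second case of (4) is the logarithmic barrier, with $\vartheta=n$.

Fix an interior point $y$ and a value $t\ge0$. Let $P$ be the orthogonal projection onto the row space of $AS^{-1}$, and define

$$
\sigma_i:=P_{ii}=\frac{a_i^T(AS^{-2}A^T)^{-1}a_i}{s_i^2},\qquad q:=\kappa\sigma+\pi,\qquad d:=q+tw,
$$

where $a_i$ is column $i$ of $A$. Then $e^T\sigma=m$, so $e^Tq=\vartheta$. Given a second point $\bar y$, we always write

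$$
u:=-S^{-1}A^T(\bar y-y),\qquad\text{so that}\qquad s_i(\bar y)=s_i(1+u_i).
$$

**Lemma 1** *For every interior $\bar y$,*

$$
-\sum_i d_i\ln(1+u_i)\ \le\ G_t(\bar y)-G_t(y)+tb^T(\bar y-y)\ \le\ \frac12\sum_i d_i\big((1+u_i)^{-2}-1\big). \tag{5}
$$

*Proof:* Put $z_i:=(1+u_i)^{-2}$, and choose a nonsingular $M$ such that $B:=MAS^{-1}$ has orthonormal rows. Then $B^TB=P$ and $2(V(\bar y)-V(y))=\operatorname{ldet}BZB^T$. Multiplying $M$ on the left by an orthogonal matrix, we may assume that $BZB^T$ is diagonal. Its $j$th diagonal entry is the weighted average $\sum_iB_{ji}^2z_i$, and concavity of the logarithm gives

$$
\sum_iB_{ji}^2\ln z_i\ \le\ \ln\sum_iB_{ji}^2z_i\ \le\ \sum_iB_{ji}^2(z_i-1).
$$

Summing over $j$,

$$
\sum_i\sigma_i\ln z_i\ \le\ 2\big(V(\bar y)-V(y)\big)\ \le\ \sum_i\sigma_i(z_i-1).
$$

Multiply by $\kappa/2$. The other terms in the middle of (5) are $\frac12(\pi_i+tw_i)\ln z_i$, and for these use $\ln z_i\le z_i-1$. □

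**Lemma 2** *For every $\bar y$, we have $\|u\|_\infty\le\|u\|_q\le\|u\|_d$.*

*Proof:* Only the first inequality needs proof, and we may assume $u\ne0$ and $\kappa>0$. Since $u=Pu$, Cauchy–Schwarz gives $u_i^2\le\sigma_i\|u\|^2$. Hence

$$
\|u\|_q^2\ \ge\ \kappa\,\frac{\sum_iu_i^4}{\|u\|^2}+\kappa\,\frac{m-1}{n}\,\|u\|^2 .
$$

The right side is at least $\kappa\|u\|_\infty^4/\|u\|^2$. Because $\sum_iu_i^4\ge\|u\|^4/n$, it is also at least $\kappa(m/n)\|u\|^2$. The product of these two bounds is $\kappa^2(m/n)\|u\|_\infty^4\ge\|u\|_\infty^4$. □

By Lemma 2 the matrix $AS^{-2}DA^T$ is positive definite. Define the *Newton-like direction* $\xi$, together with $\eta$ and $\lambda$, by

$$
AS^{-2}DA^T\xi=tb-AS^{-1}d,\qquad \eta:=-S^{-1}A^T\xi,\qquad \lambda:=\|\eta\|_d. \tag{6}
$$

An *iteration* is one computation of $\sigma$ and (6), which takes $O(m^2n)$ operations. We call $y$ *centered for $t$* if $\lambda\le1/2$. The two bounds in (5) agree to first order, so $\nabla G_t(y)^T=AS^{-1}d-tb$. In particular, a minimizer of $G_t$ is centered for $t$.

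The linear system in (6) says that $AS^{-1}D(e-\eta)=tb$. Taking the inner product with $\bar y-y$, we get

$$
tb^T(\bar y-y)+d^Tu=\sum_id_i\eta_iu_i\qquad\text{for every }\bar y. \tag{7}
$$

**Lemma 3**

1. *If $y$ is not centered for $t$, then $\bar y:=y+\xi/(8\lambda)$ is interior and $G_t(\bar y)\le G_t(y)-1/32$.*
2. *If $y$ is centered for $t$, then $G_t(y)\le G_t(\bar y)+1/4$ for every interior $\bar y$.*
3. *If $y$ is centered for $t>0$, then $x:=S^{-1}D(e-\eta)/t$ is strictly feasible in LPWC, and $g(x)-h(y)\le2\vartheta/t$.*

*Proof:* In part 1 we have $u=\eta/(8\lambda)$, so $\|u\|_\infty\le\|u\|_d=1/8$ and $\bar y$ is interior. For $|u_i|\le1/8$,

$$
\frac{(1+u_i)^{-2}-1}{2}=-u_i+\frac{3+2u_i}{2(1+u_i)^2}\,u_i^2\ \le\ -u_i+2u_i^2 .
$$

The upper bound in (5) and the identity (7) give $G_t(\bar y)-G_t(y)\le-\lambda/8+2/64\le-1/32$.

Now let $y$ be centered, so that $\|\eta\|_\infty\le1/2$. Take any weights $0\le\omega\le d$. The vector $\hat x:=S^{-1}D(e-\eta)$ is strictly feasible in the instance of LPWC that has $(tb,\omega)$ in place of $(b,w)$. By (1), its duality gap with $y$ in that instance is $\psi_\omega(D(e-\eta))$. Using $\omega_i\le d_i$ and $-\ln(1-\eta_i)\le\eta_i+\eta_i^2$, we obtain

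$$
\psi_\omega(D(e-\eta))\ \le\ \sum_i\big((d_i-\omega_i)(1-\eta_i)+\omega_i\eta_i^2\big)\ \le\ \tfrac32\,e^T(d-\omega)+\tfrac14. \tag{8}
$$

For $\omega=d$ the gap is at most $1/4$. Weak duality then gives $tb^T(\bar y-y)+\sum_id_i\ln(1+u_i)\le1/4$, and part 2 follows from the lower bound in (5).

For $\omega=tw$ the gap equals $t(g(x)-h(y))$, and (8) bounds it by $\frac32\vartheta+\frac14\le2\vartheta$. This is part 3. □

Let $h^*$ be the optimal value of DPWC. For a starting point $y^0$, put $\Delta_b^0:=\sup\{b^T(y-y^0)\mid s(y)\ge0\}$.

**Lemma 4** *If $y^0$ is centered for $t=0$, then the feasible region of DPWC is bounded, and*

$$
h^*-h(y^0)\ \le\ \Delta^0:=\Delta_b^0+e^Tw\,\ln(1+4\vartheta).
$$

*Proof:* Take $y=y^0$, $t=0$ and any feasible $\bar y$. By (7) and Cauchy–Schwarz, $q^Tu\le\frac12\|u\|_q$. Since $u_i\ge-1$, we have $|u_i|\le u_i+2$. Lemma 2 now gives

$$
\|u\|_q^2\ \le\ \|u\|_\infty\sum_iq_i|u_i|\ \le\ \|u\|_q\big(\tfrac12\|u\|_q+2\vartheta\big).
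$$

Thus $\|u\|_\infty\le\|u\|_q\le4\vartheta$, and both claims follow. □

We can now state the algorithm. Let $N:=\lceil\sqrt\vartheta\,\rceil$.

> **Barrier algorithm.** Start with $y=y^0$, $t=0$ and a number $\Delta\ge h^*-h(y^0)$. While $\Delta>\epsilon$, carry out the following *phase*.
>
> 1. Repeat $N$ times: increase $t$ by $\tau:=4N/\Delta$, and then take steps $y\leftarrow y+\xi/(8\lambda)$ until $y$ is centered for $t$.
> 2. Halve $\Delta$.

**Theorem 2** *Let $G$ be given by (3) and (4), and let $y^0$ be centered for $t=0$; for example, $y^0$ may be the minimizer of $G$. Suppose that $\Delta\ge h^*-h(y^0)$ and $0<\epsilon<\Delta$. Then the barrier algorithm finds strictly feasible $x$ and $y$ with $g(x)-h(y)\le\epsilon$ in at most*

$$
137\,\lceil\sqrt\vartheta\,\rceil\,\lceil\log_2(\Delta/\epsilon)\rceil
$$

*iterations, each of $O(m^2n)$ operations.*

*Proof:* We show that every phase begins with $y$ centered and $h^*-h(y)\le\Delta$, and uses at most $137N$ iterations. The first phase begins this way by hypothesis.

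Suppose that $y'$ is centered for $t$, and that $j$ steps at parameter $t+\tau$ lead from $y'$ to $y''$. Since $G_{t+\tau}=G_t-\tau h$, parts 1 and 2 of Lemma 3 give

$$
\frac j{32}\ \le\ G_{t+\tau}(y')-G_{t+\tau}(y'')\ \le\ \frac14+\tau\big(h(y'')-h(y')\big). \tag{9}
$$

As $h\le h^*$, each recentering terminates. Add (9) over the $N$ recenterings of a phase. The differences of $h$ telescope to at most $\Delta$, so the phase takes at most $32(N/4+\tau\Delta)=136N$ steps. Another $N$ iterations detect that a point is centered.

At the end of the phase, $y$ is centered for a value $t\ge N\tau\ge4\vartheta/\Delta$. Part 3 of Lemma 3 supplies $x$ with $h^*-h(y)\le g(x)-h(y)\le\Delta/2$, which completes the induction. There are $\lceil\log_2(\Delta/\epsilon)\rceil$ phases. □

**Corollary 1** *Let $G$ be the barrier (2), with $0\le r\le n$ and $r=O(m)$, and let $y^0$ be its minimizer. For any $b$, any $w\ge0$ and any $\epsilon>0$, the barrier algorithm with $\Delta=\Delta^0$ finds an $\epsilon$-optimal solution of DPWC in*

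$$
O\big((mn)^{1/4}\ln(2+\Delta^0/\epsilon)\big)
$$

*iterations of $O(m^2n)$ operations each. If $b=0$ and $\epsilon\le\|w\|/n$, the number of iterations is $O((mn)^{1/4}\ln(\|w\|/\epsilon))$.*

*Proof:* Here $\vartheta=O(\sqrt{mn})$. If $\epsilon\ge\Delta^0$, then $y^0$ is already $\epsilon$-optimal by Lemma 4. Otherwise apply Theorem 2. For $b=0$ we have $\Delta^0\le\sqrt n\,\|w\|\ln(1+4\vartheta)$, so $\ln(\Delta^0/\epsilon)\le\ln(\|w\|/\epsilon)+O(\ln n)$. Finally, $n\ge2$ because the feasible region is bounded. □

This proves [3, Corollary 2] without its assumptions on the support of $w$ and the rank of the first $r$ columns. One may even take $r=0$, because Lemma 2 controls every $|u_i|$ without the last sum in (2).

Under the assumptions of [3], $e^Tw\le\sqrt r\,\|w\|$, and hence $\Delta^0=O(\vartheta\|w\|)$. So for every $\epsilon$ our count is within the bound $O(\sqrt\vartheta\ln(2+\vartheta\|w\|/\epsilon))$ that self-concordance theory gives from the initial value of $t$ chosen in [3].

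The second case of (4) gives [3, Corollary 1] in the same way. Starting at the analytic center, $O(\sqrt n\ln((\Delta_b^0+\|w\|)/\epsilon))$ damped Newton iterations suffice when $\epsilon\le(\Delta_b^0+\|w\|)/n$.

The proof is now complete. We add two remarks on its relation to the statement in [3].

**Remark 1** The argument also covers the initialization of [3] and the usual geometric updates of $t$. Let $y^0$ minimize (2), and suppose $b=0$, $w\ne0$ and $w_i=0$ for $i>r$. At $y^0$ we have $AS^{-1}q=0$, so (7) gives $\lambda^2=tw^T\eta\le t\|w\|\lambda$, using $d_i\ge1$ for $i\le r$. Thus $y^0$ is centered for $t_0:=1/(2\|w\|)$.

Put $\alpha:=\vartheta^{-1/2}$ and $t_k:=(1+\alpha)^kt_0$, and let $y^k$ be the point obtained by recentering at $t_k$. By Lemma 3, $\delta_k:=h^*-h(y^k)$ lies in $[0,2\vartheta/t_k]$. Summation by parts gives

$$
\sum_{k=0}^{K-1}\alpha t_k(\delta_k-\delta_{k+1})\ \le\ \alpha t_0\delta_0+\alpha^2\sum_{k=1}^{K-1}t_{k-1}\delta_k\ \le\ 2\sqrt\vartheta+2K .
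$$

By (9), $K$ updates therefore cost at most $72K+64\sqrt\vartheta$ steps. Accuracy $\epsilon$ is reached for some $K=O(\sqrt\vartheta\ln(2+\vartheta\|w\|/\epsilon))$.

**Remark 2** For algorithms whose steps satisfy $\|u\|_d\le1$, the bound $O((mn)^{1/4}\ln(\|w\|/\epsilon))$ cannot hold uniformly over $\epsilon\le\|w\|/2$. This class includes every algorithm that stays within the Dikin ellipsoids of $G_t$, since the lower bound in (5) implies $\nabla^2G_t\succeq AS^{-2}DA^T$.

To see this, maximize $\sum_i\ln y_i$ over $[0,1]^m$, with $m\ge2$. The hypotheses of [3] hold with $n=2m$, $r=m$ and $\|w\|=\sqrt m$. For the barrier (2), every $q_i$ lies in $[\kappa/3,2\kappa]$, so the equation $AS^{-1}q=0$ forces $1-y_i^0\ge1/7$.

An $\epsilon$-optimal point satisfies $\sum_i(1-y_i)\le\epsilon$, and hence $\sum_i\ln(1-y_i)\le m\ln(\epsilon/m)$. Each step has $\|u\|\le\sqrt{3/\kappa}\le1/2$, so it changes $\sum_i\ln(1-y_i)$ by at most $\sqrt m$. At least $\sqrt m\ln(m/(7\epsilon))$ steps are therefore needed. For $\epsilon=\|w\|/2$ this is of order $\sqrt m\ln m$, whereas $(mn)^{1/4}\ln(\|w\|/\epsilon)=O(\sqrt m)$. The first bound in Corollary 1 has the correct order on this example.

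## 4 The Fisher equilibrium problem

Consider a linear Fisher market with $p$ consumers and $l=O(p)$ goods. The endowments are $w>0$, and the utility matrix $U\ge0$ has no zero row or column. In [3, Section 4] the dual of the Eisenberg–Gale program is written, up to an additive constant, as

$$
\max\ \sum_{i=1}^pw_i\ln z_i\qquad\text{s.t.}\quad y_j\ge U_{ij}z_i\ \ \text{for all }i,j,\qquad e^Ty\le e^Tw,\qquad z\ge0 .
$$

This is an instance of DPWC with $b=0$, $m=p+l$ and $n=pl+p+1$. Its feasible region is bounded and has interior points.

All columns of $A$ but one have at most two nonzero entries. The matrices $AS^{-2}A^T$ and $AS^{-2}DA^T$ can thus be formed in $O(p^2)$ operations and inverted in $O(p^3)$. Given the first inverse, all of $\sigma$ costs a further $O(p^2)$ operations.

Corollary 1 now recovers the estimate of [3]. From the minimizer of (2), and for $\epsilon\le\|w\|/n$, an $\epsilon$-optimal solution is found in $O(p^{3/4}\ln(\|w\|/\epsilon))$ iterations of $O(p^3)$ operations each.

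## References

[1] K.M. Anstreicher, Large step volumetric potential reduction algorithms for linear programming. *Ann. Oper. Res.* 62 (1996), 521–538.

[2] K.M. Anstreicher, Volumetric path following algorithms for linear programming. *Math. Prog.* 76 (1997), 245–263.

[3] K.M. Anstreicher, Interior-point algorithms for a generalization of linear programming and weighted centring. *Optim. Methods Softw.* 27 (2012), 605–612. Results are numbered as in the preprint of February 23, 2011.

[4] D.S. Atkinson and P.M. Vaidya, A scaling technique for finding the weighted analytic center of a polytope. *Math. Prog.* 57 (1992), 163–192.

[5] F. Barthe, On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134 (1998), 335–361.

[6] P. Dvurechensky and Y. Nesterov, Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.

[7] R.M. Freund, Projective transformations for interior-point algorithms, and a superlinearly convergent algorithm for the w-center problem. *Math. Prog.* 58 (1993), 385–414.

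[8] C.C. Gonzaga, Large step path-following methods for linear programming, Part I: Barrier function method. *SIAM J. Optim.* 1 (1991), 268–279.

[9] Y.T. Lee and A. Sidford, Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[11] C. Roos and J.-Ph. Vial, A polynomial method of approximate centers for linear programming. *Math. Prog.* 54 (1992), 295–305.

[12] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[13] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets. *Math. Prog.* 73 (1996), 291–341.

[14] P.M. Vaidya and D.S. Atkinson, A technique for bounding the number of iterations in path following algorithms. In *Complexity in Numerical Optimization*, P.M. Pardalos, ed., World Scientific, Singapore, 1993, 462–489.

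[15] Y. Ye, A path to the Arrow–Debreu competitive market equilibrium. *Math. Prog.* 111 (2008), 315–348.
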